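\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ham}{\mathbb{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\p}{\partial}
\newcommand{\ox}{\overline{x}}
\newcommand{\ov}{\overline{v}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\tr}{\operatorname{tr}}

\title{Optimal Exponents in Second Order Estimates for Particle Approximations of Non-degenerate Hamilton-Jacobi-Bellman Equations in the Wasserstein Space}
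\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value functions $\ov_n$ of $n$-particle control problems supply the smooth approximations in the viscosity theory of Hamilton-Jacobi-Bellman (HJB) equations in the Wasserstein space. For bounded $\W_1$-Lipschitz coefficients, Cheung, Tai, and Qiu showed that the gradient of $\ov_n$ in one particle is $O(1/n)$, and left the dependence of the Hessian on $n$ unspecified. We find this dependence in two regimes, both with non-degenerate idiosyncratic noise. If the volatility is controlled and the data are smooth, the Hessian in one particle is bounded, but need not tend to zero. We give an explicit example with a smooth, convex, uniformly elliptic Hamiltonian, a smooth terminal reward and arbitrary additive common noise. Thus the $O(1/n)$ estimate of Daudin, Jackson, and Seeger for semilinear equations fails by a full factor $n$ for fully nonlinear ones. If the volatility is constant and the momentum gradient of the Hamiltonian is $\gamma$-H\"older continuous, $0\le\gamma\le1$, the optimal order for Lipschitz data, away from the terminal time, is $n^{-(1+\gamma)/2}$, up to a factor $(\log n)^2$ when $0<\gamma<1$.
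\end{abstract}

\section{Introduction}

We ask how much regularity, uniformly in the number of particles, is possessed by the finite-dimensional approximations of the HJB equation
\begin{equation}\label{HJB}
\left\{\begin{aligned}
&\p_tu+\frac12\tr\big[\sigma^0\sigma^{0;\top}\mathcal{H}u\big]
+\int_{\R^d}\Ham\big(t,x,\mu,\p_\mu u(t,\mu)(x),\p_x\p_\mu u(t,\mu)(x)\big)\mu(dx)=0,\\
&u(T,\mu)=\int_{\R^d}g(x,\mu)\mu(dx),
\end{aligned}\right.
\end{equation}
posed on $[0,T]\times\mathcal{P}_2(\R^d)$. Here $\mathcal{H}u(t,\mu)$ is the Hessian of $z\mapsto u(t,(I_d+z)_\sharp\mu)$ at $z=0$, as in \cite{BEZ}, and
\[
\Ham(t,x,\mu,p,M):=\sup_{a\in A}\Big\{f(t,x,\mu,a)+b(t,x,\mu,a)\cdot p+\frac12\tr\big[(\sigma\sigma^\top)(t,x,a)M\big]\Big\}.
\]
Writing $\widehat\mu^{\ox}:=\frac1n\sum_j\delta_{x^j}$ for $\ox=(x^1,\dots,x^n)\in\R^{dn}$, the approximations are the value functions
\begin{equation}\label{value}
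\ov_n(t,\ox):=\sup_{\oa}\frac1n\sum_{i=1}^n\E\bigg[\int_t^Tf\big(s,X^i_s,\widehat\mu^{X_s},\alpha^i_s\big)ds+g\big(X^i_T,\widehat\mu^{X_T}\big)\bigg]
\end{equation}
of the controlled particle system
\begin{equation}\label{SDE}
dX^i_s=b\big(s,X^i_s,\widehat\mu^{X_s},\alpha^i_s\big)ds+\sigma(s,X^i_s,\alpha^i_s)dW^i_s+\sigma^0(s)dW^0_s,\qquad X^i_t=x^i,
\end{equation}
together with their lifts $v_n(t,\mu):=\int\ov_n(t,\cdot)\,d\mu^{\otimes n}$.
\\[4pt]
Cosso, Gozzi, Kharroubi, Pham, and Rosestolato \cite{CGKPR} used regularized versions of $v_n$ as test functions for \eqref{HJB} without common noise. Cheung, Tai, and Qiu \cite{CTQ} treated additive common noise, and Bayraktar, Cheung, Ekren, Qiu, Tai, and Zhang \cite{BCEQTZ} state-dependent common noise. The comparison theorem of \cite{CTQ} rests on the estimates \cite[Lemma 5.5]{CTQ}
\begin{equation}\label{CTQest}
|\p_{x^i}\ov_{\varepsilon,n,m}|\le\frac Cn,\qquad -C_{n,m}\le\p^2_{\ox_j\ox_k}\ov_{\varepsilon,n,m}\le\frac{C_{n,m}}{\varepsilon^2},
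\end{equation}
where $\varepsilon$ is the size of an added idiosyncratic noise and $1/m$ is a mollification scale. The first estimate is the reason why the coefficients in \cite{CTQ} are $\W_1$-Lipschitz rather than $\W_2$-Lipschitz. The constant in the second is not tracked. It is natural to hope that, with non-degenerate noises and smooth data, the Hessian in one particle is again $O(1/n)$, and that the lifts $v_n$ stay bounded in the class $PC^{1,2}_1$ of test functions of \cite{CTQ}. Indeed, the only second order derivatives in the definition of that class are $\p_x\p_\mu$ and $\mathcal{H}$, which correspond to the two noises.
\\[4pt]
For semilinear equations with smooth data the order $1/n$ is known. Daudin, Jackson, and Seeger \cite{DJS} proved on the torus, for constant non-degenerate volatility, that $|\p^k_{x^i}\ov_n|\le C_k/n$ for every $k$. This makes $v_n$ uniformly Lipschitz in metrics much weaker than $\W_1$, which is the key to their comparison principle. They point out in \cite[Section 1.4]{DJS} that the estimate fails for degenerate noise, and that it is unclear how to handle fully nonlinear equations by their method. Cecchin, Daudin, Jackson, and Martini \cite{CDJM} obtained the case $k=2$ for a state-dependent uncontrolled volatility with added viscosity and a $C^2$ Hamiltonian, and used it to derive convergence rates. One-sided bounds, uniform in $n$, appear in Cardaliaguet, Daudin, Jackson, and Souganidis \cite{CDJS}. \'Swi\k{e}ch and Wessels \cite{SW} proved $C^{1,1}$ regularity under convexity conditions and without idiosyncratic noise. These results leave out two features of \eqref{HJB}: the volatility may be controlled, and a supremum over a compact control set may be merely Lipschitz in $p$. We know of no earlier result that identifies the order in $n$ in either case.
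\\[4pt]
We show that each of these features changes the order. Assume that the coefficients are as in \cite{CTQ} and that $\sigma\sigma^\top$ is uniformly positive, and let $H$ be the first order part of $\Ham$. Our bounds for $\sup_{\ox}|\p^2_{x^ix^i}\ov_n(t,\ox)|$, with $t$ away from $T$, are as follows. Each lower bound is attained by coefficients that do not depend on $n$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l|l}
Volatility&Further assumption&Upper bound&Lower bound\\\hline
controlled&smooth data&$C$&$c$\\
constant&none&$Cn^{-1/2}$&$cn^{-1/2}$\\
constant&$\p_pH$ is $\gamma$-H\"older, $0<\gamma<1$&$Cn^{-(1+\gamma)/2}(\log n)^2$&$cn^{-(1+\gamma)/2}$\\
constant&$\p_pH$ is Lipschitz&$Cn^{-1}$&$cn^{-1}$
\end{tabular}
\end{center}
The last row recovers the order in \cite{DJS} for rewards that are only Lipschitz; its lower bound is trivial (take $b=f=0$ and $g=\cos x$). Our main result is the lower bound in the first row. In Theorem \ref{thm:example} we exhibit a smooth, convex and uniformly elliptic $\Ham=\Ham(p,M)$ and a smooth periodic $g$ such that, for every $\sigma^0$,
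\begin{equation}\label{corner}
\sup_{y\in\R}\big|n\ov_n(t_n,y,0,\dots,0)-(\cos y)^+\big|\le\frac Cn
\end{equation}
at some times $t_n$ bounded away from $T$. Hence $C_{n,m}$ in \eqref{CTQest} need not decay at all, and the bounded functions $n\p_{x^1}\ov_n$ need not even be equicontinuous in $x^1$. In this example the lifts $v_n$ are unbounded in $PC^{1,2}_1$, and are not uniformly Lipschitz in the dual norm of any $C^{1,\delta}$ (Section \ref{sec:lift}). The phenomenon is general. When $\sigma^0=0$ and $b,f$ do not depend on $\mu$, \emph{any} dependence of $\sigma\sigma^\top$ on the control at time $T$ produces a Hessian of order at least one for some smooth $g$ (Theorem \ref{thm:general}).
\\[4pt]
All the lower bounds have one mechanism. It is known that the mean field value function has corners where two strategies are equally good \cite{BC}. We place $n-1$ particles so that the planner is undecided between two such strategies, and let the remaining particle break the tie. Its noise rounds off the corner only for as long as the planner postpones the decision. With volatility control, the $n-1$ particles can be placed where their own noise carries almost no information on the decision, although each of them pays for a delay. Waiting for a time $s$ then gains about $\sqrt{s+ns^2}$ and costs about $ns$, so the corner is rounded at scale $1/n$. With drift control the cost is tied to the information, and the best one can arrange is a gain $\sqrt s$ against a cost $n^{(1-\gamma)/2}s$. A single barrier (Lemma \ref{lem:barrier}) makes both computations rigorous. The upper bound in the first row follows the classical route through semiconvexity \cite{K80}. For the last two rows we combine an energy estimate along optimal trajectories, in the spirit of the adjoint method of Evans \cite{Evans} and of \cite{DJS,CDJM}, with Girsanov's theorem and, for $0<\gamma<1$, an iteration over scales.
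\\[4pt]
Section 2 fixes the notations and assumptions, and Section 3 recalls the facts that we quote. The lower bounds are proved in Section 4 and the upper bounds in Section 5. Section 6 transfers the results to the Wasserstein space.

\section{Preliminary}

\subsection{Probabilistic Setting and Notations}

Let $W^0,W^1,\dots,W^n$ be independent $d$-dimensional Brownian motions, and let $A$ be a compact subset of a Euclidean space. In \eqref{value}, $\oa=(\alpha^1,\dots,\alpha^n)$ ranges over the $A^n$-valued processes that are progressively measurable for the filtration generated by the increments of all these Brownian motions after time $t$. We write $D_i=\p_{x^i}$ and $D^2_{ij}=\p^2_{x^ix^j}$, while $D$ and $D^2$ are the full gradient and Hessian in space. Vectors and matrices carry the Euclidean norm $|\cdot|$, and $\|\phi\|:=\sup|\phi|$. The subscript in $C^{1,2}_b$ and $C_b^\infty$ means that the function and the indicated derivatives are bounded. Positive constants $c,C$ may change from line to line. They depend on the data, but never on $n$.
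\\[4pt]
For each $\delta>0$, fix a smooth convex function $\chi_\delta$ on $\R$ with $\chi_\delta(z)=z^+$ for $|z|\ge\delta$. Then
\begin{equation}\label{chi}
0\le n\chi_\delta(z/n)-z^+\le n\delta\,\mathbf{1}_{\{|z|\le n\delta\}}.
\end{equation}

\subsection{Assumptions and the Control Problem}

Our first assumption collects Assumptions (A*) and (B) of \cite{CTQ}.
\begin{assumption}
\textbf{\textup{(A).}} The functions $b,\sigma,\sigma^0,f,g$ are continuous and bounded by a constant $K$. They are $K$-Lipschitz in $(x,\mu)$ for the metric $|x-x'|+\W_1(\mu,\mu')$, and $\beta$-H\"older in $t$ with constant $K$, for some $\beta\in(0,1]$. Moreover, $\sigma(\cdot,\cdot,a)\in C^{1,2}$ and $\sigma^0\in C^1$, with derivatives bounded by $K$.
\end{assumption}
\begin{assumption}
\textbf{\textup{(E).}} There is $\kappa>0$ such that $\sigma\sigma^\top\ge\kappa I_d$ everywhere.
\end{assumption}
\noindent The next two assumptions describe the two regimes.
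\begin{assumption}
\textbf{\textup{(S).}} We have $\beta=1$. For $\phi\in\{b,f,g\}$ and all $n,i$, the function $\phi^i(t,\ox,a):=\phi(t,x^i,\widehat\mu^{\ox},a)$ is $C^2$ in $\ox$, and
\[
\big|D^2\phi^i[\xi,\xi]\big|\le K\Big(|\xi^i|^2+\frac1n\sum_{j=1}^n|\xi^j|^2\Big)\qquad\text{for all }\xi\in\R^{dn}.
\]
\end{assumption}
\noindent This inequality holds whenever $\phi$ has bounded continuous derivatives up to order two in $(x,\mu)$ in the sense of Lions. In particular it holds for smooth functions of finitely many integrals of $C_b^\infty$ functions.
\begin{assumption}
\textbf{\textup{(H$_\gamma$),}} $\gamma\in[0,1]$. The matrix $\sigma\sigma^\top$ is constant. If $\gamma>0$, then in addition $H(t,x,\mu,p):=\sup_{a\in A}\{f+b\cdot p\}$ is differentiable in $p$, and
\[
|\p_pH(t,x,\mu,p)-\p_pH(t,x',\mu',p')|\le K\big(|x-x'|+\W_1(\mu,\mu')+|p-p'|\big)^\gamma.
\]
\end{assumption}
\noindent We work mostly with the total reward $w_n:=n\ov_n$. Its Bellman operator is
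\[
\B[U]:=\p_tU+\frac12\tr\Big[\sigma^0\sigma^{0;\top}\sum_{i,j=1}^nD^2_{ij}U\Big]+\sum_{i=1}^n\Ham\big(t,x^i,\widehat\mu^{\ox},D_iU,D^2_{ii}U\big).
\]
At each point, $\B[U]$ is a convex function of the derivatives of $U$.

\section{Basic Properties}

\begin{prop}\label{prop:basic}
Suppose that Assumptions (A) and (E) hold.
\begin{enumerate}[(1).]
\item The function $w_n$ is bounded and continuous on $[0,T]\times\R^{dn}$, belongs to $C^{1,2}([0,T)\times\R^{dn})$, and solves $\B[w_n]=0$ with $w_n(T,\ox)=\sum_ig(x^i,\widehat\mu^{\ox})$. If $w_n(T,\cdot)\in C_b^\infty$, then $w_n\in C^{1,2}_b([0,T]\times\R^{dn})$.
\item We have $|D_iw_n|\le C$, with $C$ depending only on $d,K,T$.
\item Let $U\in C^{1,2}_b([t_0,T]\times\R^{dn})$. If $\B[U]=0$ and $U(T,\cdot)\le w_n(T,\cdot)$, then $U\le w_n$. If instead $U(T,\cdot)\ge w_n(T,\cdot)$, then, with $X$ solving \eqref{SDE} from $(t_0,\ox)$,
\[
w_n(t_0,\ox)\le U(t_0,\ox)+\sup_{\oa}\E\int_{t_0}^T\B[U](t,X_t)\,dt.
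\]
\end{enumerate}
\end{prop}
\noindent Item (1) follows from dynamic programming \cite{FS} and the regularity theory of uniformly parabolic Bellman equations with H\"older coefficients \cite{K87,Wang}. We use it only qualitatively. Item (2) is the first estimate in \eqref{CTQest} after letting $m\to\infty$ and $\varepsilon\to0$. Item (3) follows from the maximum principle and It\^o's formula.
\\[4pt]
The next lemma turns closeness to a corner into a lower bound for the second derivative.

\begin{lemma}\label{lem:corner}
Let $L\ge1$, and let $\phi,\phi_0,\psi\in C^2([-1,1])$ satisfy $|\phi_0''|,|\psi''|\le L$, $\psi(0)=0$ and $|\psi'(0)|\ge1/L$. If $|\phi-\phi_0-\psi^+|\le\epsilon$ with $0<\epsilon\le1/(64L^3)$, then $\max\phi''\ge1/(32L^2\epsilon)$.
\end{lemma}
\begin{proof}
For $h=8L\epsilon$ we have $\phi(h)+\phi(-h)-2\phi(0)\ge h/L-2Lh^2-4\epsilon\ge2\epsilon$. The left-hand side is at most $h^2\max\phi''$.
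\end{proof}

\section{Lower Bounds}

\subsection{A Barrier for the Maximum of Two Solutions}

Given two solutions $U_0,U_1$ of $\B[U]=0$, we put
\begin{equation}\label{SQG}
S:=U_1-U_0,\qquad Q:=\sum_{i=1}^n|D_iS|^2,\qquad\Gamma:=-2\,\B\Big[\frac{U_0+U_1}2\Big].
\end{equation}
Convexity gives $\Gamma\ge0$. In the language of the introduction, $Q$ is the rate at which information arrives and $\Gamma$ is the cost of waiting.

\begin{lemma}\label{lem:barrier}
Suppose that Assumptions (A) and (E) hold. Let $U_0,U_1\in C^{1,2}_b([t_0,T]\times\R^{dn})$ solve $\B[U]=0$. Assume that $\sigma^{0;\top}\sum_iD_iS\equiv0$, and that for some $\ell\ge0$,
\begin{equation}\label{terminal}
0\le w_n-U_0-S^+\le\ell\,\mathbf{1}_{\{|S|\le\ell\}}\qquad\text{at time }T.
\end{equation}
Let $\lambda_0\ge0$ and $\lambda_1>0$ be $C^1$ functions on $[t_0,T]$ with $\lambda_0(t_0)=0$ and $\lambda_0(T)\ge6\ell$. Then there is a continuous function $\omega:[t_0,T]\times\R^{dn}\to(0,\frac12]$ such that
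\begin{equation}\label{FOC}
|S|\le\lambda_0+\lambda_1/\omega
\end{equation}
and, for every $\ox$,
\begin{equation}\label{barrier}
0\le(w_n-U_0-S^+)(t_0,\ox)\le\lambda_1(t_0)+\sup_{\oa}\E\int_{t_0}^TR(t,X_t)\,dt,
\end{equation}
where
\[
R:=\omega^2(\lambda_0'-\Gamma)+2\omega\lambda_1'+\|\sigma\|^2\,\frac{\omega^3Q}{\lambda_1}.
\]
\end{lemma}
\begin{proof}
We regularize the positive part by
\[
\Theta(t,z):=\max_{0\le\theta\le1}\Big\{\theta z+\lambda_0(t)\,\theta(1-\theta)+2\lambda_1(t)\sqrt{\theta(1-\theta)}\Big\}.
\]
Write $\omega=\sqrt{\theta(1-\theta)}$. The expression in braces has first derivative $z+(1-2\theta)(\lambda_0+\lambda_1/\omega)$ and second derivative $-2\lambda_0-\lambda_1/(2\omega^3)$ in $\theta$. Hence the maximizer is unique, lies in $(0,1)$, and is a $C^1$ function of $(t,z)$. At the maximizer, $|z|\le\lambda_0+\lambda_1/\omega$ and
\[
\p_z\Theta=\theta,\qquad\p_t\Theta=\omega^2\lambda_0'+2\omega\lambda_1',\qquad
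0<\p_{zz}^2\Theta=\Big(2\lambda_0+\frac{\lambda_1}{2\omega^3}\Big)^{-1}\le\frac{2\omega^3}{\lambda_1}.
\]
From now on, $\theta$ and $\omega$ are evaluated at the maximizer for $z=S(t,\ox)$. This gives \eqref{FOC}.

Let $U:=U_0+\Theta(t,S)$. At a given point, the derivatives of $U$ are those of $U_0+\theta S$ with $\theta$ frozen, except for the term $\p_t\Theta$ in $\p_tU$ and the term $\p^2_{zz}\Theta\,DS\otimes DS$ in $D^2U$. The function $\theta\mapsto\B[U_0+\theta S]$ is convex, vanishes at $0$ and $1$, and equals $-\Gamma/2$ at $1/2$. So it is at most $-\min(\theta,1-\theta)\Gamma\le-\omega^2\Gamma$. By assumption, $DS\otimes DS$ does not contribute to the common noise term. Therefore
\[
\B[U]\le\p_t\Theta-\omega^2\Gamma+\tfrac12\|\sigma\|^2Q\,\p^2_{zz}\Theta\le R.
\]

The choices $\theta=0,1$ give $\Theta\ge z^+$. For $|z|\le\ell$, the choice $\theta=1/2$ gives $\Theta(T,z)\ge z/2+3\ell/2\ge z^++\ell$. Hence $U(T,\cdot)\ge w_n(T,\cdot)$. Also $\Theta(t_0,z)\le z^++\lambda_1(t_0)$. Now \eqref{barrier} follows from Proposition \ref{prop:basic}(3), applied to $U_0$ and $U_1$ for the lower bound and to $U$ for the upper bound.
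\end{proof}

\subsection{Controlled Volatility}

Let $\Phi:\R\to\R$ be smooth, even and convex, with $\Phi(p)=p^2/2$ for $|p|\le2$ and $\Phi'(p)=3$ for $p\ge4$. Its Legendre transform $\Phi^*$ is Lipschitz on its domain $[-3,3]$. We take $d=1$, $T=1$, $A=[-3,3]^2$, $\delta=10^{-4}$, any $\sigma^0\in C^1([0,1])$, and
\begin{equation}\label{data}
\begin{gathered}
b=a_1,\qquad\sigma=\sqrt{8+2a_2},\qquad f=-\Phi^*(a_1)-\Phi^*(a_2),\\
g(x,\mu)=\chi_\delta\Big(\Big|\int_\R e^{\mathrm{i}y}\mu(dy)\Big|^2-\frac12\Big).
\end{gathered}
\end{equation}
Assumptions (A), (E) and (S) hold, and
\[
\Ham(p,M)=4M+\Phi(p)+\Phi(M),\qquad1\le\p_M\Ham\le7.
\]
The data are periodic, so this is also an equation on the torus, as in \cite{DJS}.

\begin{theorem}\label{thm:example}
For the data \eqref{data} and all large $n$, there is $t_n\in(0,11/12]$ such that \eqref{corner} holds. Consequently, there is $y_n\in\R$ with
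\[
D^2_{11}\ov_n(t_n,y_n,0,\dots,0)\ge c.
\]
\end{theorem}
\begin{proof}
\textbf{Step 1. Two exact solutions.} Since $\Ham(0,0)=0$, the function $U_0:=0$ is a solution. Put
\[
Z(\ox):=\frac1n\Big|\sum_ke^{\mathrm{i}x^k}\Big|^2=\frac1n\sum_{j,k}\cos(x^j-x^k),\qquad
c_j+\mathrm{i}s_j:=\frac1n\sum_ke^{\mathrm{i}(x^j-x^k)}.
\]
Then $0\le Z\le n$ and $\sum_jc_j=\sum_j(c_j^2+s_j^2)=Z$. Moreover $D_jZ=-2s_j$ and $D^2_{jj}Z=-2c_j+2/n$, and both lie in $[-2,2]$. It follows that $\sum_jD_jZ=0$,
\begin{equation}\label{Zid}
\sum_jD^2_{jj}Z=2-2Z,\qquad\sum_j\big(|D_jZ|^2+|D^2_{jj}Z|^2\big)=4\Big(1-\frac2n\Big)Z+\frac4n,
\end{equation}
and, by the Cauchy-Schwarz inequality,
\begin{equation}\label{Zgrad}
\sum_j|D_jZ|^2=4\Big(Z-\sum_jc_j^2\Big)\le4\Big(Z-\frac{Z^2}n\Big)\le4(n-Z).
\end{equation}
For $n\ge2$, let $P$ and $q$ solve
\[
P'=8P-2\Big(1-\frac2n\Big)P^2,\qquad q'=-8P-\frac2nP^2,\qquad P(1)=1,\quad q(1)=0.
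\]
Then $P$ is increasing, $e^{-8(1-t)}\le P(t)\le e^{-6(1-t)}$, and $|P'|,|q'|,|q|\le10$ on $[0,1]$. Define
\[
U_1(t,\ox)=S(t,\ox):=P(t)Z(\ox)+q(t)-\frac n2.
\]
Since $\sum_jD_jS=0$, the common noise term of $\B[S]$ vanishes. The derivatives $D_jS$ and $D^2_{jj}S$ lie in the interval where $\Phi$ is quadratic. Hence \eqref{Zid} and \eqref{Zgrad} give $\B[S]=0$ and
\begin{equation}\label{GQ}
\Gamma=\frac14\sum_j\big(|D_jS|^2+|D^2_{jj}S|^2\big)\ge\Big(1-\frac2n\Big)P^2Z,\qquad Q\le4(n-Z).
\end{equation}
As $w_n=n\chi_\delta(S/n)$ at time $1$, \eqref{chi} gives \eqref{terminal} with $\ell=n\delta$.
\\[4pt]
\textbf{Step 2. Choice of $t_n$.} With $Z_*:=n-2+2/n$, we have
\[
Z(y,0,\dots,0)=Z_*+2(1-1/n)\cos y.
\]
For large $n$, the function $S_*(t):=P(t)Z_*+q(t)-n/2$ is negative at $0$ and positive at $1$. Let $t_n$ be a zero of it. Then $P(t_n)=\frac12+O(1/n)$. Since $\frac18\log2>\frac1{12}$, this gives $1-t_n\ge\frac1{12}$ for large $n$. It also gives
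\begin{equation}\label{Sn}
S(t_n,y,0,\dots,0)=\big(1+O(1/n)\big)\cos y.
\end{equation}
Below, $t\ge t_n$ and $s:=t-t_n$. We have $P(Z-Z_*)=S-S_*$ and $|S_*|\le Cns$. So \eqref{GQ} gives a constant $C_1$ with
\begin{equation}\label{Qbound}
\|\sigma\|^2Q\le C_1(1+ns+|S|).
\end{equation}
If $S\ge-n/4$, then $PZ\ge n/4-10$. Since $P\ge P(t_n)$, we deduce from \eqref{GQ} that, for large $n$,
\begin{equation}\label{Gbound}
\Gamma\ge n/10\qquad\text{wherever }S\ge-n/4.
\end{equation}
\textbf{Step 3. The barrier.} We apply Lemma \ref{lem:barrier} with $t_0=t_n$ and
\[
\lambda_0=\frac{ns}{40},\qquad\lambda_1=\Lambda\Big(s+\frac1n\Big),\qquad\Lambda:=80C_1.
\]
This is allowed because $\lambda_0(1)\ge n/480\ge6n\delta$. By \eqref{Qbound}, \eqref{FOC} and $\omega\le\frac12$, for $n\ge\Lambda$ we have
\[
\|\sigma\|^2\frac{\omega^3Q}{\lambda_1}\le C_1\omega^2\Big(\frac{2\omega(1+ns)}{\lambda_1}+1\Big)\le C_1\omega^2\Big(\frac n\Lambda+1\Big)\le\frac{n\omega^2}{40}.
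\]
Hence $R\le\omega^2(n/20-\Gamma)+2\Lambda\omega$. If $S\ge-n/4$, then \eqref{Gbound} gives
\[
R\le-n\omega^2/20+2\Lambda\omega\le20\Lambda^2/n.
\]
If $S<-n/4$, then \eqref{FOC} gives $\lambda_1/\omega\ge n/5$. So $\omega\le10\Lambda/n$, and $R\le25\Lambda^2/n$ because $\Gamma\ge0$. Thus
\[
0\le(w_n-S^+)(t_n,\cdot)\le(\Lambda+25\Lambda^2)/n.
\]
Together with \eqref{Sn}, this proves \eqref{corner}. Lemma \ref{lem:corner}, centered at $y=\pi/2$, then gives a point where $D^2_{11}w_n\ge cn$.
\end{proof}

\begin{remark}
The example applies to the regularized functions in \eqref{CTQest} themselves. Take $\varepsilon=1$ and $\sigma=\sqrt{7+2a_2}$, so that the total idiosyncratic variance is that of \eqref{data}. The mollification affects only $g$, so $|\ov_{1,n,m}-\ov_n|\le C/m$. Hence \eqref{corner} holds for $\ov_{1,n,m}$ when $m\ge n^2$, and $C_{n,m}\ge c$ for all such $m$ and all large $n$. The convention $A\subset\R^d$ of \cite{CTQ} is met by adding an uncontrolled second state coordinate that does not enter the rewards.
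\end{remark}

The Riccati structure above allowed us to treat every common noise. Without common noise, no special structure is needed.

\begin{theorem}\label{thm:general}
Suppose that $b,\sigma,f$ satisfy Assumptions (A) and (E) and do not depend on $\mu$, and that $\sigma^0=0$. Suppose that $a\mapsto(\sigma\sigma^\top)(T,x_0,a)$ is not constant for some $x_0\in\R^d$. Then there are $t_*<T$, $\delta>0$ and $\phi_0,\phi\in C_b^\infty(\R^d)$ such that, for $g(x,\mu)=\phi_0(x)+\chi_\delta(\int\phi\,d\mu)$ and all large $n$,
\[
\sup_{\ox}|D^2_{11}\ov_n(t_*,\ox)|\ge c.
\]
\end{theorem}
\begin{proof}
In this proof $K$ is a bound for $|b|$ and $|\sigma|$, and $C_2:=8K^2(d+1)+2K^2T$.
\\[4pt]
\textbf{Step 1. Two solutions of the one-particle equation.} The convex function $F(M):=\Ham(T,x_0,0,M)$ on symmetric matrices has affine minorants with different slopes, so it is not affine. Choose $M_0,M_1$ with
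\[
F(M_0)+F(M_1)>2F\Big(\frac{M_0+M_1}2\Big).
\]
After a small perturbation, $M_1-M_0$ is invertible. Fix $y_0\ne x_0$ and a unit vector $e_1\in\R^d$. Choose $\phi_0,\phi_1\in C_b^\infty$ such that $\phi_k(x)=\frac12(x-x_0)^\top M_k(x-x_0)$ near $x_0$, and $(\phi_1-\phi_0)(x)=(x-y_0)\cdot e_1$ near $y_0$.

Write $\Ham[u]:=\Ham(t,x,Du,D^2u)$. By Proposition \ref{prop:basic}(1), there are $u_k\in C_b^{1,2}([0,T]\times\R^d)$ with $\p_tu_k+\Ham[u_k]=0$ and $u_k(T,\cdot)=\phi_k$. Put
\[
\psi:=u_1-u_0,\qquad\Gamma_1:=\Ham[u_0]+\Ham[u_1]-2\Ham\Big[\frac{u_0+u_1}2\Big]\ge0.
\]
Since $\Gamma_1(T,x_0)>0$, there are $\eta,\rho>0$ such that $\Gamma_1(t,x)\ge8\eta$ for $t\ge T-\rho$ and $|x-x_0|\le2\rho$.

The point $x_0$ is a non-degenerate critical point of $\psi(T,\cdot)$. By the implicit function theorem, for $t_*$ near $T$ there is $x_*$ with $D\psi(t_*,x_*)=0$, and $x_*\to x_0$ as $t_*\to T$. In particular $\psi(t_*,x_*)\to0$. By the intermediate value theorem, for $t_*$ near $T$ there is also $y_*$ near $y_0$ with
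\[
\psi(t_*,y_*)=\psi(t_*,x_*),\qquad e_1\cdot D\psi(t_*,y_*)\ge\tfrac12.
\]
Fix such a $t_*\in[T-\rho,T)$ with $|x_*-x_0|\le\rho$ and $C_2(T-t_*)\le\rho^2/4$. Subtracting a constant from $u_1$, we may assume that $\psi(t_*,x_*)=\psi(t_*,y_*)=0$.

Set $\phi:=\psi(T,\cdot)$, $\delta:=\eta(T-t_*)/6$ and $U_k(t,\ox):=\sum_ju_k(t,x^j)$. Then $\B[U_k]=0$ and $\Gamma=\sum_j\Gamma_1(t,x^j)$, and \eqref{terminal} holds with $\ell=n\delta$.
\\[4pt]
\textbf{Step 2. The particles stay together.} Start \eqref{SDE} at time $t_*$ from $(y,x_*,\dots,x_*)$, with any control. Fix $t>t_*$ and put $s:=t-t_*$. Let $\mathsf M_t\in\R^{d(n-1)}$ be the martingale part of $(X^2_t,\dots,X^n_t)$, started from zero. Since the $W^j$ are independent, $\xi\cdot\mathsf M$ has quadratic variation at most $K^2s|\xi|^2$. Hence $\E e^{\xi\cdot\mathsf M_t}\le e^{K^2s|\xi|^2/2}$. Integrating in $\xi$ against the centered Gaussian law with covariance $(2K^2s)^{-1}I$, we obtain
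\[
\E\exp\big(|\mathsf M_t|^2/(4K^2s)\big)\le2^{dn/2}.
\]
Thus $|\mathsf M_t|^2\le4K^2(d+1)ns$ outside an event of probability at most $e^{-n}$. Outside this event,
\begin{equation}\label{good}
\sum_{j\ge2}|X^j_t-x_*|^2\le C_2ns.
\end{equation}
When \eqref{good} holds and $n\ge4$, at least $n/2$ particles are within distance $\rho$ of $x_*$. Hence $\Gamma\ge4\eta n$.

Next, $\psi(t,\cdot)-\psi(t_*,\cdot)$ is bounded by $Cs$ and has a bounded Hessian, so its gradient is bounded by $C\sqrt s$. Therefore $|D\psi(t,x)|\le C(|x-x_*|+\sqrt s)$. Since $D\psi$ is bounded, \eqref{good} implies $Q\le C(1+ns)$.
\\[4pt]
\textbf{Step 3. The barrier.} Apply Lemma \ref{lem:barrier} with $t_0=t_*$, $\lambda_0=\eta ns$ and $\lambda_1=\Lambda(s+1/n)$. We choose $\Lambda$ so large that \eqref{good} implies $\|\sigma\|^2Q/\lambda_1\le\eta n$. Then \eqref{good} implies
\[
R\le-2\eta n\omega^2+2\Lambda\omega\le\Lambda^2/(2\eta n).
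\]
In all cases $R\le Cn^2$, because $Q\le Cn$. Hence $\E R(t,X_t)\le C/n$, and \eqref{barrier} gives, for all $y$,
\[
0\le w_n(t_*,y,x_*,\dots,x_*)-(n-1)u_0(t_*,x_*)-u_0(t_*,y)-\psi(t_*,y)^+\le C/n.
\]
It remains to apply Lemma \ref{lem:corner} on the line $y_*+\R e_1$.
\end{proof}

\subsection{Controlled Drift}

Fix $\gamma\in[0,1)$, and let
\[
\Phi_\gamma(p):=\int_0^{|p|}\min(1,z^\gamma)\,dz,\qquad\psi(t,x):=\E\tanh(x+W^1_{1-t}).
\]
The Legendre transform $\Phi_\gamma^*$ is continuous on its domain $[-1,1]$. We take $d=1$, $T=1$, $A=[-1,1]$ and
\begin{equation}\label{data2}
b=a,\quad\sigma=1,\quad\sigma^0=0,\quad f=-\Phi_\gamma^*(a)-\Phi_\gamma(\p_x\psi(t,x)),\quad g=\Big|\int_\R\tanh y\,\mu(dy)\Big|.
\end{equation}
Then $H=\Phi_\gamma(p)-\Phi_\gamma(\p_x\psi(t,x))$, and Assumptions (A), (E) and (H$_\gamma$) hold.

\begin{theorem}\label{thm:drift}
For the data \eqref{data2} and all large $n$, we have $\sup_{\ox}D^2_{11}\ov_n(0,\ox)\ge cn^{-(1+\gamma)/2}$.
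\end{theorem}
\begin{proof}
Since $\psi$ solves the backward heat equation and $\Phi_\gamma$ is even, $U_1:=\sum_j\psi(t,x^j)$ and $U_0:=-U_1$ solve $\B[U]=0$. Condition \eqref{terminal} holds with $\ell=0$. The function $\psi$ is odd in $x$, and
\[
0<\p_x\psi\le1,\qquad ce^{-2|x|}\le\p_x\psi(t,x)\le Ce^{-2|x|}.
\]
The quantities in \eqref{SQG} satisfy
\[
Q=4\sum_j|\p_x\psi(t,x^j)|^2,\qquad\Gamma=-2\B[0]\ge\sum_j|\p_x\psi(t,x^j)|^{1+\gamma}.
\]

Let $n\ge4$, and let $J\subset\{2,\dots,n\}$ have $2\lfloor(n-1)/2\rfloor\ge n/2$ elements. At time $0$, place the first particle at $y$. Place half of the particles in $J$ at $\frac14\log n$ and the other half at $-\frac14\log n$. Place the remaining particle, if there is one, at $0$. For this configuration $\ox(y)$ we have $(U_0+S^+)(0,\ox(y))=|\psi(0,y)|$. Under any control $|X^j_t-x^j|\le1+|W^j_t|$, so
\[
cn^{-1/2}e^{-2|W^j_t|}\le\p_x\psi(t,X^j_t)\le Cn^{-1/2}e^{2|W^j_t|}\qquad\text{for }j\in J.
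\]

Apply Lemma \ref{lem:barrier} with $t_0=0$, $\lambda_0=0$ and the constant $\lambda_1=\Lambda n^{-(1-\gamma)/2}$, where $\Lambda\ge1$. At most two particles are outside $J$, and they contribute at most $8$ to $Q$. Hence, at $(t,X_t)$,
\[
\|\sigma\|^2Q-\lambda_1\Gamma\le\overline\zeta:=\frac1{|J|}\sum_{j\in J}\zeta_j,\qquad\zeta_j:=C_3e^{4|W^j_t|}-c_3\Lambda e^{-4|W^j_t|},
\]
where $c_3,C_3$ do not depend on $\Lambda$. The $\zeta_j$ are independent and identically distributed, and do not depend on the control. Fix $\Lambda$ so that $\E\zeta_j\le-1$ for all $t\in[0,1]$. Since $(z-1)^+\le z^2$, we get $\E\overline\zeta^+\le\operatorname{Var}(\overline\zeta)\le C/n$. As $R\le\overline\zeta^+/\lambda_1$ and $n\lambda_1^2\ge1$, it follows that $\E R(t,X_t)\le C\lambda_1$. Thus
\[
0\le w_n(0,\ox(y))-|\psi(0,y)|\le Cn^{-(1-\gamma)/2}.
\]
Lemma \ref{lem:corner}, with $|\psi|=-\psi+(2\psi)^+$, gives a point where $D^2_{11}w_n\ge cn^{(1-\gamma)/2}$.
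\end{proof}

\section{Upper Bounds}

\subsection{Controlled Volatility}

For smooth data, the sum of the $n$ diagonal blocks of the Hessian is bounded. So in Theorem \ref{thm:example} one particle carries a fixed fraction of the whole sum.

\begin{theorem}\label{thm:upper1}
Suppose that Assumptions (A), (E) and (S) hold. Then
\[
|\p_t\ov_n|+\sum_{i=1}^n|D^2_{ii}\ov_n|\le C\qquad\text{on }[0,T)\times\R^{dn}.
\]
If also $\sigma^0\sigma^{0;\top}\ge\kappa I_d$, then $|\sum_{i,j}D^2_{ij}\ov_n|\le C$ there.
\end{theorem}
\begin{proof}
\textbf{Step 1. Semiconvexity.} Let $\xi\in\R^{dn}$ satisfy $\max_i|\xi^i|\le1$. For a fixed control, let $X$ and $X^\pm$ solve \eqref{SDE} from $\ox$ and $\ox\pm h\xi$. Put $Y^\pm:=X^\pm-X$ and $V:=Y^++Y^-$. The inequalities of Burkholder-Davis-Gundy, Jensen and Gr\"onwall give $\frac1n\sum_i\E|Y^{\pm,i}_s|^4\le Ch^4$. For $\phi\in\{b,\sigma,f,g\}$, Taylor's formula gives
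\[
|\phi^i(X^+)+\phi^i(X^-)-2\phi^i(X)|\le C\Big(\zeta^i+\frac1n\sum_j\zeta^j\Big),\qquad\zeta^j:=|V^j|+|Y^{+,j}|^2+|Y^{-,j}|^2.
\]
Since $V$ starts from $0$, the same three inequalities give $\frac1n\sum_i\E|V^i_s|^2\le Ch^4$. Hence the second difference of the expected reward in \eqref{value} is at most $Ch^2$ in absolute value. Taking a control that is nearly optimal for $\ox$, we obtain
\begin{equation}\label{semiconvex}
D^2\ov_n[\xi,\xi]\ge-C.
\end{equation}

Choosing all $\xi^i$ equal shows that $\sum_{i,j}D^2_{ij}\ov_n\ge-CI_d$. Next, at a given point, let $\xi^i$ be a unit eigenvector for the least eigenvalue of $D^2_{ii}\ov_n$ if that eigenvalue is negative, and let $\xi^i=0$ otherwise. Multiply the $\xi^i$ by independent symmetric signs and average \eqref{semiconvex}. The off-diagonal blocks drop out, and we get $\sum_i\tr[(D^2_{ii}\ov_n)^-]\le C$, where the superscript denotes the negative part of a symmetric matrix.
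\\[4pt]
\textbf{Step 2. The time derivative.} The number $\ov_n(t+h,\ox)$ is the value of the problem on $[t,T-h]$ whose coefficients are evaluated at time $s+h$ instead of $s$. Use the same control in that problem and in \eqref{value}. Since $\beta=1$, the two states satisfy $\frac1n\sum_i\E|X^i_s-\widetilde X^i_s|^2\le Ch^2$ for $s\le T-h$.

The function $G:=\frac1n\sum_ig^i$ satisfies $|D_jG|\le C/n$ and $|D^2G[\xi,\xi]|\le C|\xi|^2/n$. So It\^o's formula gives $|\E G(X_T)-\E G(X_{T-h})|\le Ch$. The two expected rewards therefore differ by at most $Ch$, and $|\p_t\ov_n|\le C$.
\\[4pt]
\textbf{Step 3. Conclusion.} Fix $a\in A$. The equation $\B[w_n]=0$, Proposition \ref{prop:basic}(2) and Step 2 yield
\[
\tr\Big[\sigma^0\sigma^{0;\top}\sum_{i,j}D^2_{ij}\ov_n\Big]+\sum_i\tr\big[(\sigma\sigma^\top)(t,x^i,a)D^2_{ii}\ov_n\big]\le C.
\]
By Step 1, the negative parts of the matrices $\sum_{i,j}D^2_{ij}\ov_n$ and $D^2_{ii}\ov_n$ contribute at least $-C$ in total. Hence their positive parts contribute at most $C$. Ellipticity gives both assertions.
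\end{proof}

\subsection{Controlled Drift}

Throughout this subsection, Assumptions (A), (E) and (H$_\gamma$) hold, and $w:=w_n$. Let $\Sigma(t)\ge\kappa I_{dn}$ be the matrix with blocks $\sigma\sigma^\top\mathbf{1}_{\{j=k\}}+\sigma^0\sigma^{0;\top}$, and let $\Lop_0:=\p_t+\frac12\tr(\Sigma D^2)$. The Bellman equation reads
\begin{equation}\label{semilinear}
\Lop_0w+\sum_jH(t,x^j,\widehat\mu^{\ox},D_jw)=0.
\end{equation}
Fix $i$ and a unit vector $e\in\R^{dn}$ whose only nonzero block is the $i$-th. Since $D^2_{ii}w$ is symmetric, it suffices to bound $\p^2_ew$ for all such $e$. For $h\ge0$, put
\[
\Delta_h\phi(\ox):=\phi(\ox+he)-\phi(\ox),\qquad u_h:=\Delta_hw.
\]
By Proposition \ref{prop:basic}(2), $|u_h|\le Ch$. The identity $\Delta_{2h}^2=4\Delta_h^2+(4+\Delta_h)\Delta_h^3$, which underlies Marchaud's inequality, gives
\begin{equation}\label{Marchaud}
\frac{\|\Delta^2_hw(t)\|}{h^2}\le\frac{\|\Delta^2_{2h}w(t)\|}{(2h)^2}+\frac{\|\Delta^3_hw(t)\|}{h^2}.
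\end{equation}
The shift by $he$ moves one particle by $h$, and moves $\widehat\mu^{\ox}$ by at most $h/n$ in $\W_1$. Since $|D_jw|\le C$, taking differences in \eqref{semilinear} yields
\begin{equation}\label{diffeq}
\Lop_0u_h+\sum_j\big[H(t,x^j,\widehat\mu^{\ox},D_jw+D_ju_h)-H(t,x^j,\widehat\mu^{\ox},D_jw)\big]=F_h,\qquad|F_h|\le Ch.
\end{equation}
The first lemma uses only that $H$ is Lipschitz in $p$.

\begin{lemma}\label{lem:crude}
For $t<T$ we have $\|\p_e^2w(t)\|\le C\sqrt{n/(T-t)}$. Moreover, for $\tau>0$, $t\le T-\tau$ and $h>0$,
\begin{equation}\label{smallscale}
\|\p^2_ew(t)\|\le h^{-2}\|\Delta_h^2w(t)\|+C_\tau n\sqrt h.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathsf G_{t,s}$ be convolution with the centered Gaussian law of covariance $\int_t^s\Sigma$. This law has a one-dimensional Gaussian factor of variance $\kappa(s-t)$ in any prescribed direction. Hence, with constants independent of the dimension,
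\[
\|D\mathsf G_{t,s}\phi\|\le\frac{C\|\phi\|}{\sqrt{s-t}},\qquad
\|\Delta_h^2\mathsf G_{t,s}\phi\|\le C\min\Big(1,\frac{h^2}{s-t}\Big)\|\phi\|\le\frac{Ch^{3/2}\|\phi\|}{(s-t)^{3/4}}.
\]
By \eqref{diffeq}, $|\Lop_0u_h|\le Ch+K\sqrt n|Du_h|$. We use Duhamel's formula
\begin{equation}\label{Duhamel}
u_h(t)=\mathsf G_{t,t+r}u_h(t+r)-\int_t^{t+r}\mathsf G_{t,s}\Lop_0u_h(s)\,ds.
\end{equation}
The number $m:=\sup_{t<T}\sqrt{T-t}\,\|Du_h(t)\|$ is finite by Proposition \ref{prop:basic}(2). Differentiating \eqref{Duhamel} with $r=\epsilon(T-t)/n$, where $0<\epsilon\le\frac12$, we obtain
\[
m\le Ch\sqrt{n/\epsilon}+C\sqrt\epsilon\,m.
\]
For a small fixed $\epsilon$ this gives $m\le C\sqrt n\,h$. The first assertion follows on dividing by $h$ and letting $h\to0$.

We now know that $\|\Lop_0u_h(s)\|\le Cnh/\sqrt{T-s}$. Applying $\Delta_h^2$ to \eqref{Duhamel} with $r=\tau/2$ gives $\|\Delta_h^3w(t)\|\le C_\tau nh^{5/2}$ for $t\le T-\tau$. Summing \eqref{Marchaud} over the steps $h/2,h/4,\dots$ proves \eqref{smallscale}.
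\end{proof}

Now let $\gamma>0$ and $N:=n^{(1-\gamma)/2}$. Define the bounded Borel vector field $B$ on $[0,T)\times\R^{dn}$ and the operator $\Lop$ by
\[
B^j(t,\ox):=\p_pH(t,x^j,\widehat\mu^{\ox},D_jw(t,\ox)),\qquad\Lop:=\Lop_0+B\cdot D.
\]
From \eqref{diffeq}, Assumption (H$_\gamma$) and H\"older's inequality for sums over $j$, we get
\begin{equation}\label{linearized}
\Lop u_h=F_h+G_h,\qquad|G_h|\le CN|Du_h|^{1+\gamma},\qquad|\Delta_hB|^2\le CN^2\big(h^2+|Du_h|^2\big)^\gamma.
\end{equation}
Given $t$, let $X^{\ox}$ be the diffusion with drift $B$ and covariance $\Sigma$ that starts from $\ox$ at time $t$. It exists and is unique in law by Girsanov's theorem.

\begin{lemma}\label{lem:Girsanov}
There is $c_1\in(0,1]$ with the following property. Let $h>0$ and $0\le t<t+r\le T$ satisfy
\[
\vartheta:=Nh^\gamma r^{(1-\gamma)/2}\le c_1,
\]
and let $\rho:[t,t+r]\to[0,3h]$ be affine. Then, for every $\ox$:
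\begin{enumerate}[(1).]
\item $\E\int_t^{t+r}|G_{\rho(s)}(s,X^{\ox}_s)|\,ds\le C\vartheta h$;
\item the total variation distance between the laws of $X^{\ox}_{t+r}+\rho(t+r)e$ and $X_{t+r}^{\ox+\rho(t)e}$ is at most $C(h/\sqrt r+\vartheta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $z(s,\cdot):=u_{\rho(s)}(s,\cdot)$ and $\mathcal{E}:=\E\int_t^{t+r}|Dz(s,X^{\ox}_s)|^2ds$, which is finite. Since $|\p_ew|\le C$ and $|\rho'|\le3h/r$, we have
\[
|z|\le Ch,\qquad|\Lop z|\le Ch/r+|G_{\rho(s)}|.
\]
By \eqref{linearized} and H\"older's inequality,
\begin{equation}\label{Gint}
\E\int_t^{t+r}|G_{\rho(s)}(s,X^{\ox}_s)|\,ds\le CNr^{(1-\gamma)/2}\mathcal{E}^{(1+\gamma)/2}=C\vartheta h\,(\mathcal{E}/h^2)^{(1+\gamma)/2}.
\end{equation}
We have $\Lop(z^2)\ge2z\Lop z+\kappa|Dz|^2$. It\^o's formula (on $[t,t+r']$ with $r'\uparrow r$) therefore gives
\[
\mathcal{E}/h^2\le C+C\vartheta\,(\mathcal{E}/h^2)^{(1+\gamma)/2}\le C+C\vartheta\,(1+\mathcal{E}/h^2).
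\]
If $c_1$ is small, it follows that $\mathcal{E}\le Ch^2$. Now (1) follows from \eqref{Gint}.

The process $Y_s:=X^{\ox}_s+\rho(s)e$ starts from $\ox+\rho(t)e$. Its drift differs from $B(s,Y_s)$ by $\rho'e-\Delta_{\rho(s)}B(s,X^{\ox}_s)$. By Girsanov's theorem, \eqref{linearized} and H\"older's inequality, the relative entropy of its law with respect to that of $X^{\ox+\rho(t)e}$ is at most
\[
\frac1{2\kappa}\E\int_t^{t+r}\big|\rho'e-\Delta_{\rho(s)}B(s,X^{\ox}_s)\big|^2ds
\le C\Big(\frac{h^2}r+N^2r^{1-\gamma}(rh^2+\mathcal{E})^\gamma\Big)\le C\Big(\frac{h^2}r+\vartheta^2\Big).
\]
Pinsker's inequality gives (2).
\end{proof}

\begin{theorem}\label{thm:upper2}
Suppose that Assumptions (A), (E) and (H$_\gamma$) hold. For every $\tau>0$ there is $C_\tau$ such that, for $n\ge2$, on $[0,T-\tau]\times\R^{dn}$,
\[
|D^2_{ii}\ov_n|\le
\begin{cases}
C_\tau\,n^{-(1+\gamma)/2}&\text{if }\gamma\in\{0,1\};\\
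C_\tau\,n^{-(1+\gamma)/2}(\log n)^2&\text{if }0<\gamma<1.
\end{cases}
\]
\end{theorem}
\begin{proof}
The case $\gamma=0$ is contained in Lemma \ref{lem:crude}.
\\[4pt]
\textbf{Part 1. The case $\gamma=1$.} Here $N=1$ and $\vartheta=h$. Let $h\le c_1$. By It\^o's formula and Lemma \ref{lem:Girsanov}(1) with $\rho\equiv h$,
\[
u_h(t,\ox)=\E\Big[u_h(T,X^{\ox}_T)-\int_t^TF_h(s,X^{\ox}_s)\,ds\Big]+O(h^2).
\]
Apply Lemma \ref{lem:Girsanov}(2) on $[t,s]$, with $\rho$ going from $h$ to $0$. It shows that the laws of $X^{\ox}_s$ and $X^{\ox+he}_s$ are within $Ch/\sqrt{s-t}$ in total variation. Since $|u_h|,|F_h|\le Ch$, we conclude that $\|\Delta_h^2w(t)\|\le Ch^2/\sqrt{T-t}$. Now divide by $h^2$ and let $h\to0$.
\\[4pt]
\textbf{Part 2. The case $0<\gamma<1$.} Let $\Lambda\ge1$ be chosen later; the constants below do not depend on it. Take $h\le h_0:=c_1/(N\Lambda)$ and $r:=\Lambda h^2$. Then
\[
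\vartheta\le Nh\sqrt\Lambda\le c_1/\sqrt\Lambda,\qquad rh\le h^2.
\]
Suppose that $t+r\le T$. We have $\Delta_h^3w=u_{3h}-3u_{2h}+3u_h$. So It\^o's formula and Lemma \ref{lem:Girsanov}(1), with the constant shifts $h,2h,3h$, give
\[
\big|\Delta_h^3w(t,\ox)-\E\Delta_h^3w(t+r,X^{\ox}_{t+r})\big|\le C(rh+\vartheta h)\le CN\sqrt\Lambda\,h^2.
\]
The expectation equals $\E[\phi(X^{\ox}_{t+r}+he)-\phi(X^{\ox}_{t+r})]$ with $\phi:=\Delta_h^2w(t+r)$. We bound it by Lemma \ref{lem:Girsanov}(2), with $\rho$ going from $0$ to $h$, and obtain
\begin{equation}\label{third}
\|\Delta_h^3w(t)\|\le C\Lambda^{-1/2}\|\Delta_h^2w(t+r)\|+CN\sqrt\Lambda\,h^2.
\end{equation}

Define
\[
m(h):=\sup_{t<T}\sqrt{T-t}\;h^{-2}\|\Delta_h^2w(t)\|.
\]
Since $\|\Delta_h^2w\|\le Ch$, we have $m(h)\le C/h$, and the times with $T-t\le2r$ contribute at most $C\sqrt\Lambda$ to the supremum. At the other times, $T-t\le2(T-t-r)$ and \eqref{third} applies. Hence \eqref{Marchaud} gives, for some $C_4\ge1$,
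\begin{equation}\label{recursion}
m(h)\le m(2h)+C_4\Lambda^{-1/2}m(h)+CN\sqrt\Lambda\qquad\text{for }h\le h_0.
\end{equation}
Choose $k:=\lceil2\log_2n\rceil$ and $\Lambda:=(2C_4k)^2$. Since $(1-\frac1{2k})^{-k}\le2$, iterating \eqref{recursion} $k$ times yields
\[
m(2^{-k}h_0)\le2m(h_0)+CNk^2\le CNk^2.
\]
As $2^{-k}h_0\le n^{-2}$, estimate \eqref{smallscale} gives $\|\p_e^2w(t)\|\le C_\tau Nk^2$ for $t\le T-\tau$. Dividing by $n$ completes the proof.
\end{proof}

Theorems \ref{thm:general} and \ref{thm:upper2} together give the following dichotomy.

\begin{corollary}
Suppose that $\sigma^0=0$, that $b,\sigma,f$ are continuous functions of $a$ alone, that Assumption (E) holds, and that $p\mapsto\sup_a\{f(a)+b(a)\cdot p\}$ has a Lipschitz gradient. Then the following are equivalent:
\begin{enumerate}[(1).]
\item for every $g$ as in Assumption (A) and every $\tau>0$, we have $\sup_{t\le T-\tau}\|D^2_{11}\ov_n(t)\|=O(1/n)$;
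\item $\sigma\sigma^\top$ does not depend on the control.
\end{enumerate}
\end{corollary}

\begin{remark}
We do not know whether the logarithm in Theorem \ref{thm:upper2} is needed. Nor do we know whether the Hessian bound of Theorem \ref{thm:upper1} remains true, away from the terminal time, without Assumption (S).
\end{remark}

\section{Consequences in the Wasserstein Space}\label{sec:lift}

One might expect that integration against $\mu^{\otimes n}$ removes the exceptional configurations of Section 4. With controlled volatility it does not. Recall from \cite[Definition 2.4]{CTQ} that a function $\varphi\in PC^{1,2}_1$ must satisfy, for some constant $C_\varphi$ and all $(t,\mu)$,
\begin{equation}\label{PC}
|\p_t\varphi(t,\mu)|+|\mathcal{H}\varphi(t,\mu)|+\int_{\R^d}|\p_x\p_\mu\varphi(t,\mu)(x)|^2\mu(dx)\le C_\varphi.
\end{equation}
For smooth data and non-degenerate noises, the next theorem shows that \eqref{PC} holds for $v_n$ uniformly in $n$ if the exponent $2$ is replaced by $1$, and in general for no larger exponent.

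\begin{theorem}\label{thm:lift}
Suppose that Assumptions (A), (E) and (S) hold, and that $\sigma^0\sigma^{0;\top}\ge\kappa I_d$. Let $p\in[1,\infty]$.
\begin{enumerate}[(1).]
\item For $t<T$ and $\mu\in\mathcal{P}_2(\R^d)$,
\[
|\p_tv_n(t,\mu)|+\|\p_\mu v_n(t,\mu)\|+|\mathcal{H}v_n(t,\mu)|\le C,\qquad\|\p_x\p_\mu v_n(t,\mu)\|_{L^p(\mu)}\le Cn^{1-1/p}.
\]
\item For the data \eqref{data} and large $n$, there is a measure $\mu_n$ with two atoms such that
\[
\|\p_x\p_\mu v_n(t_n,\mu_n)\|_{L^p(\mu_n)}\ge cn^{1-1/p}.
\]
In particular, for these data the best constant in \eqref{PC} for $\varphi=v_n$ is of exact order $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $\ov_n$ is symmetric. By Proposition \ref{prop:basic} and Theorem \ref{thm:upper1} we may differentiate under the integral sign, and we get
\begin{gather*}
\p_\mu v_n(t,\mu)(x)=\int D_1w_n(t,x,\cdot)\,d\mu^{\otimes(n-1)},\qquad
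\p_x\p_\mu v_n(t,\mu)(x)=\int D^2_{11}w_n(t,x,\cdot)\,d\mu^{\otimes(n-1)},\\
\mathcal{H}v_n(t,\mu)=\int\sum_{i,j}D^2_{ij}\ov_n(t,\cdot)\,d\mu^{\otimes n}.
\end{gather*}
The first bound in (1) and the case $p=\infty$ of the second follow. For $p=1$, symmetry gives
\[
\int|\p_x\p_\mu v_n|\,d\mu\le\int\sum_i|D^2_{ii}\ov_n|\,d\mu^{\otimes n}\le C.
\]
The other values of $p$ follow by interpolation.

For (2), take $y_n$ from Theorem \ref{thm:example} and let $\mu_n:=(1-\epsilon/n)\delta_0+(\epsilon/n)\delta_{y_n}$. The measure $\mu_n^{\otimes(n-1)}$ gives mass at least $1-\epsilon$ to $(0,\dots,0)$. Since $|D^2_{11}w_n|\le Cn$ everywhere,
\[
\p_x\p_\mu v_n(t_n,\mu_n)(y_n)\ge(1-\epsilon)cn-\epsilon Cn\ge cn/2
\]
for a small fixed $\epsilon>0$. As $\mu_n(\{y_n\})\ge\epsilon/n$, the claim follows.
\end{proof}

By Proposition \ref{prop:basic}(2), the functions $v_n(t,\cdot)$ are $\W_1$-Lipschitz uniformly in $n$. For smooth semilinear equations, $\W_1$ can be replaced by the dual norm of any $C^k$ \cite{DJS}. With controlled volatility, no gain in the regularity of the dual class is possible. For a nondecreasing $\varpi:(0,\infty)\to(0,\infty)$ with $\varpi(0+)=0$, put
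\[
d_\varpi(\mu,\nu):=\sup\Big\{\int_\R\phi\,d(\mu-\nu):\ |\phi'|\le1,\ |\phi'(x)-\phi'(y)|\le\varpi(|x-y|)\text{ for }x\ne y\Big\}.
\]

\begin{theorem}
For the data \eqref{data}, every such $\varpi$ and all large $n$, the Lipschitz constant of $v_n(t_n,\cdot)$ with respect to $d_\varpi$ is at least $1/(2\varpi(C/n))$. In particular, it tends to infinity.
\end{theorem}
\begin{proof}
Write $\phi_n(y):=w_n(t_n,y,0,\dots,0)$ and fix $y=\pi/2$. Let $C_5$ be the constant in \eqref{corner}, and let $h:=16C_5/n$. For large $n$,
\[
\phi_n(y+h)+\phi_n(y-h)-2\phi_n(y)\ge\sin h-4C_5/n\ge h/2.
\]
Consider
\[
\mu:=(1-\epsilon)\delta_0+\frac\epsilon2(\delta_{y+h}+\delta_{y-h}),\qquad\nu:=(1-\epsilon)\delta_0+\epsilon\delta_y.
\]
Then $d_\varpi(\mu,\nu)\le\epsilon h\varpi(h)/2$. On the other hand, expanding the product measures as $\epsilon\to0$ with $n$ fixed,
\[
v_n(t_n,\mu)-v_n(t_n,\nu)=\frac\epsilon2\big[\phi_n(y+h)+\phi_n(y-h)-2\phi_n(y)\big]+o(\epsilon)\ge\frac{\epsilon h}4+o(\epsilon).
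\]
Comparing the two bounds and letting $\epsilon\to0$ proves the theorem.
\end{proof}

\end{document}
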